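# On the Criteria that Admit Dynamic Programming in Possibilistic Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic programming solves a possibilistic decision tree when the decision criterion is weakly monotonic. This property has been checked for particular criteria, and combined with further axioms to characterize some of them. This paper determines all the complete preorders on possibilistic lotteries that satisfy it, on any scale of possibility degrees. They are the lexicographic hierarchies of binary utilities that obey one condition on negligible degrees, and the hierarchy is essentially unique. It follows that such a criterion has at most $2(n-1)k+1$ indifference classes when there are $n$ outcomes and $k+1$ degrees, and that this bound is sharp. We also find the maximal extent to which the pessimistic utility can be refined without losing dynamic programming, and the least worst-case loss in Choquet value that a weakly monotonic criterion can achieve on equally spaced utilities.

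## 1 Introduction

A decision tree may have exponentially many strategies. Under expected utility, dynamic programming nevertheless finds an optimal one by settling each subtree separately. The reason is that improving a part of a compound lottery never worsens the whole. This property is called *weak monotonicity*.

Fargier, Ben Amor and Guezguez [5] examined this property for the main possibilistic criteria. The qualitative utilities $U_{pes}$ and $U_{opt}$ [4], the binary utility $PU$ [7] and likely dominance satisfy it. Possibilistic Choquet integrals do not, and they are NP-hard to optimize. Their study suggests a question that no list of examples can settle: what are *all* the criteria for which dynamic programming is correct?

The known representation theorems assume more than weak monotonicity. [4] and [7] prescribe the order of certain reference lotteries and require every outcome to be equivalent to one of them. The closest result is in [10], which derives $PU$ from weak monotonicity together with a non-triviality axiom and a solvability axiom. Other criteria suited to dynamic programming, based on uninorms, were later proposed in [6]. To discriminate better between strategies, [10] and [2] give up the usual reduction of compound lotteries. Conditions for backward induction with general choice functions are studied in [9].

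We answer the question for complete preorders, with the usual reduction and no further axiom. The result is a possibilistic counterpart of Hausner's theorem [8], which describes what expected utility becomes without continuity. When the only possibility degrees are 0 and 1, it essentially reduces to the description of ordered semilattices by binary trees in [3], from which we borrow one lemma. Our contribution is the graded case, where the degrees interact with the tree.

Section 2 recalls the framework and Section 3 introduces hierarchical utilities. Section 4 states the characterization and applies it to qualitative utilities and likely dominance. Section 5 deals with Choquet integrals. The proofs are gathered in the Appendix.

## 2 Background

### 2.1 Possibilistic lotteries

Let $U=\{u_1<\dots<u_n\}$, $n\ge2$, be the set of outcomes, and let $T_i=\{u_i,\dots,u_n\}$. Let $V\subseteq[0,1]$ be a finite or infinite scale containing 0 and 1. A *lottery* is a map $L:U\to V$ whose *core* $\{u:L(u)=1\}$ is nonempty. It is also written $\langle\lambda_1/u_1,\dots,\lambda_n/u_n\rangle$, null degrees being omitted. A nonempty set $A\subseteq U$ is identified with the lottery equal to 1 on $A$ and to 0 elsewhere, and an outcome $u$ is identified with $\{u\}$.

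The possibility that $L$ escapes from $A$, and the necessity of $A$, are

$$e_A(L)=\max_{u\notin A}L(u),\qquad N_L(A)=1-e_A(L),$$

with $e_U(L)=0$. We write $\vee$, $\wedge$ and $\le$ for the pointwise maximum, minimum and order. A compound lottery that gives $L_j$ with possibility $\alpha_j\in V$, where $\max_j\alpha_j=1$, reduces to the *mixture* $\bigvee_j(\alpha_j\wedge L_j)$.

### 2.2 Possibilistic decision criteria

When $0=u_1<\dots<u_n=1$, the pessimistic utility and the necessity-based Choquet integral are

$$U_{pes}(L)=\max_i\min(u_i,N_L(T_i)),\qquad Ch_N(L)=\sum_{i\ge2}(u_i-u_{i-1})N_L(T_i).$$

If $L^r$ is the image of $L$ under $u\mapsto1-u$, their optimistic versions are $U_{opt}(L)=1-U_{pes}(L^r)$ and $Ch_\Pi(L)=1-Ch_N(L^r)$. Our results transfer to them by this reflection.

A binary utility is a pair $\langle\overline u,\underline u\rangle$ with maximum 1. Such pairs are ordered by the number $\overline u-\underline u\in[-1,1]$, with which we identify them. Given a pair for each outcome,

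$$PU(L)=\Big\langle\max_u\min(L(u),\overline u),\ \max_u\min(L(u),\underline u)\Big\rangle .$$

Likely dominance compares two lotteries through the joint distribution $\min(L(u),L'(u'))$. It prefers $L$ strictly when the event $u\ge u'$ is more necessary (rule $LN$), or more possible (rule $L\Pi$), than the event $u'\ge u$.

### 2.3 Decision trees and weak monotonicity

In a possibilistic decision tree, the leaves carry outcomes and each chance node carries a normalized possibility distribution over its children. A strategy selects an action at each decision node that it reaches, and it reduces to a lottery. Dynamic programming works from the leaves to the root. It forms mixtures at chance nodes and keeps one best lottery at each decision node, ties being broken arbitrarily.

From now on, a *criterion* is a complete preorder $\succeq$ on lotteries. It is *weakly monotonic* if, for all lotteries $L,L',M$ and all $\alpha,\beta\in V$ with $\max(\alpha,\beta)=1$,

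$$L\succeq L'\ \Rightarrow\ (\alpha\wedge L)\vee(\beta\wedge M)\succeq(\alpha\wedge L')\vee(\beta\wedge M).\tag{1}$$

For such a criterion, dynamic programming always returns an optimal strategy [5]. The converse also holds: consider a chance node leading with possibility $\alpha$ to a choice between $L$ and $L'$, and with possibility $\beta$ to $M$.

A criterion *refines* a preference relation if it preserves all its strict preferences.

## 3 Hierarchical possibilistic utilities

Consider a decision maker who singles out a set of good outcomes and a set of bad ones. She first asks how certain a lottery is to fall in either set. If the possibility of escaping from one of them is negligible, she asks a finer question of the same kind inside that set.

**Definition 1.** A *hierarchy* $H$ is a family of nonempty subsets of $U$, called *blocks*, which contains $U$ and whose members are pairwise nested or disjoint. Each block $K\ne U$ thus has a parent $K^\uparrow$, the smallest block strictly containing it. Each block $K\neq U$ also carries:

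- a sign $\sigma(K)\in\{-1,+1\}$;
- a nonincreasing function $f_K:V\to[0,1]$ with $f_K(0)=1$ and $f_K(1)=0$.

The degrees in $Z_K=\{v:f_K(v)=1\}$ are called *negligible* for $K$. Two conditions are required.

**(H1)** Distinct children of a block have opposite signs.

**(H2)** If a block $K\ne U$ has a child $K'$ with $\sigma(K')\ne\sigma(K)$, then $Z_K\subseteq Z_J$ for every block $J\subseteq K'$.

A lottery $L$ *reaches* a block $P$ if $e_J(L)\in Z_J$ for every block $J$ with $P\subseteq J\ne U$. Since $1\notin Z_J$, the blocks reached by $L$ contain its core. They therefore form a path from $U$, and we say that $L$ *stops* at the smallest one. Put

$$c_K(L)=f_K(e_K(L)),\qquad s_P(L)=\sum_{K\text{ child of }P}\sigma(K)\,c_K(L).\tag{2}$$

At most one term of this sum is nonzero, because $c_K(L)>0$ forces the core of $L$ to lie in $K$. The *score* $s_P$ is a nondecreasing function of a binary utility, in which the positive child is worth $\langle1,0\rangle$, the negative child $\langle0,1\rangle$, and the other outcomes $\langle1,1\rangle$. A lottery that reaches $P$ goes on to a child $K$ exactly when its score is $\sigma(K)$.

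The criterion of $H$ is defined by

$$L\succeq_HL'\iff s_P(L)\ge s_P(L'),\quad P\text{ the smallest block reached by both.}\tag{3}$$

This is the lexicographic comparison of the sequences of scores that the two lotteries collect along their paths, so it is a complete preorder. It respects the order of sure outcomes exactly when every negative child is an initial segment of its parent and every positive child is a final segment.

Condition (H2) says that a degree neglected just before a change of sign must be neglected ever after. It cannot be dropped.

**Counter Example 1.** Let $U=\{a<b<c\}$ and $V=[0,1]$. Take a positive block $\{b,c\}$ with negligible degrees $[0,0.3]$, and a negative block $\{b\}$ with $f_{\{b\}}(v)=1-v$. Then $b\succ a$. At the block $\{b,c\}$, however, $\langle0.3/a,1/b\rangle$ has score $-0.7$ and $b$ has score $-1$. Hence $(0.3\wedge a)\vee b\succ(0.3\wedge b)\vee b$, which violates (1).

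## 4 On the structure of weakly monotonic criteria

The next two propositions are the main result of the paper.

**Proposition 1.** *For every hierarchy $H$, the criterion $\succeq_H$ is weakly monotonic.*

**Proposition 2.** *Every weakly monotonic criterion equals $\succeq_H$ for some hierarchy $H$. The criterion determines the blocks, their signs, and the partition of $V$ into the level sets of each $f_K$.*

A hierarchy has at most $2n-1$ blocks. Dynamic programming therefore runs in polynomial time as soon as the $f_K$ can be evaluated in polynomial time, for instance when they are given by tables.

Qualitative utilities are known to ignore most of a lottery, which is called the drowning effect. Proposition 2 shows how much of this effect is unavoidable. The first consequence below has a classical analogue for rankings of sets [1].

**Corollary 1.** *Under a weakly monotonic criterion, every lottery $L$ is indifferent to a lottery $L'\le L$ with at most two possible outcomes.*

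**Corollary 2.** *Let $|V|=k+1$. A weakly monotonic criterion has at most $2(n-1)k+1$ indifference classes. Among those with $u_1\prec\dots\prec u_n$, exactly $\frac1n\binom{2n-2}{n-1}$ attain the bound.*

For comparison, there are $(k+1)^n-k^n$ lotteries, and $PU$ has at most $2k+1$ classes [10]. Dynamic programming thus allows about $n-1$ times as many classes as $PU$, and no more.

### 4.1 Qualitative utilities ($U_{pes},U_{opt},PU$)

Continuity singles out the classical criteria among the hierarchies. The following is a topological counterpart of the theorem of [10].

**Proposition 3.** *Let $V=[0,1]$. A continuous real function $W$ on lotteries defines a weakly monotonic criterion if and only if $W=\varphi\circ PU$ for some assignment of binary utilities and some continuous nondecreasing $\varphi$.*

Without continuity, many ties of $U_{pes}$ can be broken while keeping the usual reduction. Let $0=u_1<\dots<u_n=1$ and put $Z_1=Z_n=\{0\}$. For each $1<i<n$, choose

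$$Z_i=V\cap[0,1-u_i)\qquad\text{or}\qquad Z_i=V\cap[0,1-u_i].$$

Let $f_i(v)=1$ on $Z_i$ and $f_i(v)=1-v$ elsewhere. Take the positive blocks $T_i$ for $i>1$ and the negative blocks $\{u_i\}$ for $i<n$, and give the function $f_i$ to the blocks of index $i$. Conditions (H1) and (H2) hold. We call the resulting criteria the *refined pessimistic criteria*.

**Proposition 4.** *Each refined pessimistic criterion refines $U_{pes}$. Every weakly monotonic refinement of $U_{pes}$ is itself refined by one of them. When $U=V=\{0,1/k,\dots,1\}$, the largest number of classes of such a refinement is $k^2+3k-1$, against $k+1$ for $U_{pes}$.*

**Example 1.** Let $U=\{0,0.5,1\}$, $V=[0,1]$ and $Z_2=[0,0.5)$. The lotteries

$$\langle0.5/0,\,1/0.5\rangle,\quad\langle1/0.5\rangle,\quad\langle1/0.5,\,1/1\rangle,\quad\langle0.5/0.5,\,1/1\rangle$$

all have pessimistic utility $0.5$. Their score sequences are $(0.5)$, $(1,-1,0)$, $(1,0)$ and $(1,0.5)$. The refined criterion ranks them strictly, from worst to best.

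### 4.2 Likely dominance ($LN,L\Pi$)

The likely dominance rules have an intransitive indifference, so Proposition 2 does not cover them. One may still try to break their ties so as to obtain a weakly monotonic criterion. The two rules differ in this respect.

**Proposition 5.** *$L\Pi$ is refined by a weakly monotonic criterion. If $n\ge3$ and $|V|\ge3$, then $LN$ is not.*

## 5 Application to possibilistic Choquet integrals

Since $Ch_N$ is NP-hard to optimize [5], a decision maker who uses it may wish to run dynamic programming with a substitute. Let $V=[0,1]$ and $U=\{0,1/k,\dots,1\}$, with $k\ge2$. The *loss* of a criterion is the supremum, over all trees and all ways of breaking ties, of the gap between the optimal value of $Ch_N$ and the $Ch_N$ value of the strategy returned by dynamic programming with that criterion.

Using $Ch_N$ itself gives the worst possible loss, namely 1.

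**Counter Example 2.** Fix an outcome $0<y<1$. For $0<t<1$, let

$$A_t=\langle t/0,\ 1/1\rangle,\qquad B_t=\langle b/y,\ 1/1\rangle,\quad b=\min\Big(1,\frac t{1-y}\Big).$$

Both have Choquet value at least $1-t$. Their mixture $A_t\vee B_t$ has value $1-F(t)$, where $F(t)=yt+\min(t,1-y)$. Put $t_0=\varepsilon\in(0,1)$ and $t_{m+1}=F(t_m)$, so that $t_m\to1$.

The tree $\mathcal T_0$ has the single action $A_\varepsilon$. The tree $\mathcal T_{m+1}$ has a single action, leading with possibility 1 to each of two copies of $\mathcal T_m$. The root of the first copy gets the extra action $A_{t_m}$, and the root of the second gets $B_{t_m}$. By induction, dynamic programming can select the extra actions and return the value $1-t_m$ on $\mathcal T_m$. Never taking an extra action gives the value $1-\varepsilon$.

Proposition 2 makes it possible to optimize the loss over all weakly monotonic substitutes.

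**Proposition 6.** *The least loss of a weakly monotonic criterion is exactly $\frac{k-1}{2k}$. Every refined pessimistic criterion attains it.*

With three outcomes, the least loss is $1/4$. The first and last lotteries of Example 1 show that $U_{pes}$ loses at least $1/2$.

## 6 Conclusion

The complete preorders that dynamic programming optimizes in min-based possibilistic decision trees are exactly the hierarchical utilities. Table 1 summarizes their discriminating power. Preference relations that are only quasi-transitive remain to be classified, and Proposition 5 shows that they cannot all be obtained by weakening a hierarchical utility.

Table 1: Largest number of indifference classes for $U=V=\{0,1/k,\dots,1\}$.

| $U_{pes}$, $U_{opt}$ | $PU$ | Weakly monotonic refinements of $U_{pes}$ | All weakly monotonic criteria |
|---|---|---|---|
| $k+1$ | $2k+1$ | $k^2+3k-1$ | $2k^2+1$ |

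## Appendix: Proofs

Each $Z_K$ is an initial segment of $V$, and $K\subseteq J$ implies $e_J\le e_K$. For a block $K\ne U$ and $v\in V$, put

$$G_K(v)=K\vee(v\wedge K^\uparrow).$$

Thus $G_K(0)=K$ and $G_K(1)=K^\uparrow$. In a hierarchy, $G_K(v)$ reaches $K^\uparrow$ and has score $\sigma(K)f_K(v)$ there. If $v\in Z_K$, it stops at $K$ with score 0.

### Proof of Proposition 1

**Lemma 1.** *$L\succ_HL'$ if and only if there is a block $K\neq U$, called a witness, such that both lotteries reach $K^\uparrow$ and $\sigma(K)(c_K(L)-c_K(L'))>0$.*

*Proof.* Write $s_P=c_+-c_-$, a missing child contributing 0. For each lottery, one of the nonnegative numbers $c_+,c_-$ vanishes. Hence $s_P(L)>s_P(L')$ if and only if $c_+(L)>c_+(L')$ or $c_-(L)<c_-(L')$. Moreover, if the scores differ at a block reached by both lotteries, it is the smallest such block. ∎

Fix $\alpha,\beta,M$ as in (1), and write $\hat A=(\alpha\wedge A)\vee(\beta\wedge M)$ for any lottery $A$. Then

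$$e_J(\hat A)=\max\big(\min(\alpha,e_J(A)),\ \min(\beta,e_J(M))\big).\tag{4}$$

*Claim.* If $\hat A$ and $\hat B$ reach $K^\uparrow$ and $c_K(\hat A)>c_K(\hat B)$, then there is a block $J$ with $\sigma(J)=\sigma(K)$ such that $A$ and $B$ reach $J^\uparrow$ and $c_J(A)>c_J(B)$.

The claim turns a witness for $\hat L'\succ_H\hat L$, of either sign, into a witness for $L'\succ_HL$. This is the contrapositive of (1).

To prove the claim, note that $e_K(\hat A)<e_K(\hat B)$. By (4), this gives

$$e_K(A)\le e_K(\hat A)<e_K(\hat B)=\min(\alpha,e_K(B)).$$

Applying $f_K$ and using the hypothesis, we get

$$c_K(A)\ge c_K(\hat A)>c_K(\hat B)=\max(f_K(\alpha),c_K(B)).$$

So $c_K(A)>c_K(B)$ and $\alpha\notin Z_K$.

For every block $J$ with $K\subsetneq J\ne U$, we have $e_J(A)\le e_K(A)<\alpha$, and hence $e_J(A)\le e_J(\hat A)\in Z_J$. Thus $A$ reaches $K^\uparrow$. If $B$ also does, take $J=K$.

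Otherwise let $J$ be the largest block with $K\subsetneq J\neq U$ and $e_J(B)\notin Z_J$. Both $A$ and $B$ reach $J^\uparrow$, and $c_J(A)=1>c_J(B)$. It remains to check the sign of $J$.

Since $\min(\alpha,e_J(B))\le e_J(\hat B)\in Z_J$, we have $\alpha<e_J(B)$. Every block $I$ with $K\subsetneq I\subseteq J$ therefore has $e_I(B)>\alpha$. It follows that $\alpha\le e_I(\hat B)\in Z_I$, so $\alpha\in Z_I$. If $\sigma(J)\ne\sigma(K)$, one such $I$ has a child of opposite sign that contains $K$. Then (H2) gives $\alpha\in Z_K$, a contradiction. ∎

### Proof of Proposition 2

Let $\succeq$ be weakly monotonic. In a mixture, the terms other than a given one can be grouped as $\beta\wedge M$, where $\beta$ is their largest weight and $M$ is a lottery. So, by (1), replacing a component by a weakly better one weakly improves the mixture. In particular, indifferent components can be substituted for each other, and a mixture lies between its worst and best components.

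**Step 1: absorption.** Write $L\sqsubseteq M$ if $L\vee M\sim M$. By substitution, this relation depends only on indifference classes and is transitive. It holds whenever $L\le M$. The next lemma restates the convex-ideal and linear-filter properties of [3].

**Lemma 2.** *(i) If $L$ lies between $L_1$ and $L_2$, and $L_1,L_2\sqsubseteq M$, then $L\sqsubseteq M$.*

*(ii) If $L\sqsubseteq M$ and $L\sqsubseteq M'$, then $M\sqsubseteq M'$ or $M'\sqsubseteq M$.*

*Proof.* (i) $L\vee M$ lies between $L_1\vee M$ and $L_2\vee M$, which are both indifferent to $M$.

(ii) $M\vee M'$ lies between $M$ and $M'$. It thus lies between $L$ and $M$ or between $L$ and $M'$. By (i), the first case gives $M'\sqsubseteq M\vee M'\sqsubseteq M$. The second is symmetric. ∎

**Step 2: blocks and signs.** For a nonempty set $A$, let $cl(A)=\{u:u\sqsubseteq A\}$. This set contains $A$ and increases with $A$. It is indifferent to $A$, being a mixture of the lotteries $A\vee u\sim A$ for $u\in cl(A)$. Consequently, $cl(A)=cl(B)$ if and only if $A\sim B$.

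Take the sets $cl(A)$ as blocks. Then $U$ is a block, $cl(A)$ is the smallest block containing $A$, and distinct blocks are never indifferent. If two blocks share an outcome, Lemma 2(ii) gives, say, $K\sqsubseteq K'$, and so $K\subseteq cl(K')=K'$. Blocks are thus nested or disjoint.

Put $\sigma(K)=+1$ if $K\succ K^\uparrow$, and $\sigma(K)=-1$ otherwise. If $K$ and $K'$ are distinct children of $P$, then $P=cl(K\cup K')\sim K\vee K'$ lies between them. This proves (H1).

**Step 3: the functions $f_K$.** The lottery $G_K(w)$ lies between $K$ and $K^\uparrow$. For $v\le w$, the lottery $G_K(v)=K\vee(v\wedge G_K(w))$ lies between $K$ and $G_K(w)$. So $G_K$ moves monotonically from $K$ to $K^\uparrow$.

The relation $G_K(v)\sim G_K(w)$ therefore partitions $V$ into intervals, with 0 and 1 in different intervals. Choose a representative in each interval, taking 0 and 1 in the extreme ones. Let $f_K(v)$ be 1 minus the representative of $v$. Then $Z_K=\{v:G_K(v)\sim K\}$.

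For a positive block $K$, we have

$$v\notin Z_K\ \text{ and }\ L\sqsubseteq K\quad\Rightarrow\quad K^\uparrow\preceq G_K(v)\prec L.\tag{5}$$

Indeed, if $L\preceq G_K(v)\preceq K$, Lemma 2(i) gives $G_K(v)=G_K(v)\vee K\sim K$, so $v\in Z_K$. For a negative block, (5) holds with the preferences reversed.

**Step 4: condition (H2).** Suppose that $K$ is positive and that its child $K'$ is negative; the other case is symmetric. Let $J\subseteq K'$ be a block and let $v\in Z_K$.

Apply (5), with the degree 1, to $K$ and to $K'$. Every block contained in $K'$ then lies between $K^\uparrow$ and $K$. Hence both $J$ and $J^\uparrow$ lie between $K^\uparrow$ and $K$.

The map $\psi(L)=J\vee(v\wedge L)$ preserves $\succeq$. Since $K\sim G_K(v)$ and $v\wedge G_K(v)=v\wedge K^\uparrow$, we have $\psi(K)\sim\psi(K^\uparrow)$. Therefore $\psi(J)\sim\psi(J^\uparrow)$. This reads $J\sim G_J(v)$, that is, $v\in Z_J$. We have built a hierarchy $H$.

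**Step 5: a normal form.**

**Lemma 3.** *Suppose that $L$ stops at $P$. Then $L\sqsubseteq P$. If a child $K$ of $P$ contains the core of $L$, then $L\sim G_K(e_K(L))$. Otherwise $L\sim P$.*

*Proof.* Let $U=K_0\supsetneq\dots\supsetneq K_d$ be the blocks containing the core, with $P=K_t$. Put $p_j=e_{K_j}(L)$, so that $p_1\le\dots\le p_d<1$.

We have $L=\bigvee_\alpha(\alpha\wedge A_\alpha)$, where $\alpha$ ranges over the positive values of $L$ and $A_\alpha=\{u:L(u)\ge\alpha\}$. By substitution, $L$ is indifferent to $S=\bigvee_\alpha(\alpha\wedge cl(A_\alpha))$. Each $cl(A_\alpha)$ is one of $K_0,\dots,K_d$, and it is contained in $K_j$ exactly when $\alpha>p_j$. So $S$ equals 1 on $K_d$ and $p_j$ on $K_{j-1}\setminus K_j$.

Let $S_j$ agree with $S$ on $K_j$ and vanish elsewhere. For $1\le j\le t$ we have $p_j\in Z_{K_j}$, whence

$$S_{j-1}=S_j\vee\big(p_j\wedge G_{K_j}(p_j)\big)\sim S_j\vee(p_j\wedge K_j)=S_j.$$

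Thus $L\sim S_t\le P$, which gives $L\sqsubseteq P$. If $t=d$, then $S_t=P$ and we are done.

If $t<d$, put $K=K_{t+1}$ and $p=p_{t+1}$, so that $p\notin Z_K$. Then $S_t\vee K=G_K(p)\not\sim K$, so $S_t\not\sqsubseteq K$. But $K_d\le S_t$ and $K_d\le K$, so Lemma 2(ii) gives $K\sqsubseteq S_t$. This means $S_t\sim G_K(p)$. ∎

**Step 6: the two criteria agree.** Let $L$ reach $P$. By Lemma 3, there are three cases.

- If $s_P(L)=0$, then $L\sim P$.
- If $0<|s_P(L)|<1$, then $L\sim G_K(v)$, where $K$ is a child of $P$ and $\sigma(K)f_K(v)=s_P(L)$.
- If $|s_P(L)|=1$, then $L\sqsubseteq K$, where $K$ is the child of sign $s_P(L)$.

By Step 3 and (5), a strictly larger score at $P$ implies a strict preference. Equal scores other than $\pm1$ imply indifference. At the smallest block reached by two lotteries, their scores cannot both be $+1$ or both be $-1$. Hence $\succeq$ equals $\succeq_H$.

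**Step 7: uniqueness.** In any hierarchy, a set stops with score 0 at the smallest block containing it. The blocks are therefore the largest sets of their indifference classes. A block $K$ is positive exactly when $K\succ K^\uparrow$. Finally, $f_K(v)=f_K(w)$ exactly when $G_K(v)\sim G_K(w)$. ∎

### Proof of Corollary 1

Let $L$ stop at $P$. Every lottery $L'\le L$ reaches $P$, so it suffices to preserve the score at $P$.

If a child $K$ contains the core, choose $x$ in the core and $y\notin K$ with $L(y)=e_K(L)$, and take $L'=\langle1/x,L(y)/y\rangle$. Otherwise the core contains outcomes $x,y$, possibly equal, such that no child contains both. Take $L'=\{x,y\}$. ∎

### Proof of Corollary 2

A class is specified by a stopping block $P$ and a score in $(-1,1)$. The score 0 is attained by $P$. The other possible scores are the numbers $\sigma(K)f_K(v)$, for $K$ a child of $P$ and $0<f_K(v)<1$, and they are attained by $G_K(v)$. The number of classes is thus

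$$1+\sum_{K\ne U}\big(|f_K(V)|-1\big).\tag{6}$$

A family of nested or disjoint nonempty subsets of $U$ has at most $2n-1$ members. Equality holds exactly when it forms a full binary tree whose leaves are the $n$ singletons. So (6) is at most $1+(2n-2)k$, with equality exactly for such a tree with injective functions $f_K$.

In that case (H2) is automatic, since every $Z_K$ is $\{0\}$. By Proposition 2, the extremal criteria with $u_1\prec\dots\prec u_n$ correspond bijectively to the bracketings of $u_1\cdots u_n$. These are counted by the stated Catalan number. ∎

### Proof of Proposition 3

*Sufficiency.* Fix $\alpha,\beta,M$, and let $\langle a,b\rangle$ be the componentwise minimum of $\beta$ and $PU(M)$. By the definition of $PU$, the value of $(\alpha\wedge L)\vee(\beta\wedge M)$ is the point nearest to $PU(L)$ in an interval that does not depend on $L$:

- $[a-1,\,1-b]$ if $\alpha=1$;
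- $[1-\max(\alpha,b),\,1-b]$ if $a=1$;
- $[a-1,\,\max(\alpha,a)-1]$ if $b=1$.

One of these cases always applies. If the interval is $[l,r]$, the value of $\varphi\circ PU$ at the mixture is the median of $\varphi(l)$, $\varphi(PU(L))$ and $\varphi(r)$. This gives (1).

*Necessity.* Take the hierarchy of $W$. By continuity, $Z_K=[0,z_K]$ with $z_K<1$. Put $z_U=1$.

We claim that $f_K(z_P)=0$ whenever $P=K^\uparrow$. This is clear if $P=U$. Otherwise let $L_v=K\vee(v\wedge P^\uparrow)$. For $z_P<v<1$, Lemma 3 gives $L_v\sim G_P(v)$. By continuity, $L_{z_P}\sim G_P(z_P)\sim P$. But $L_{z_P}$ reaches $P$ with score $\sigma(K)f_K(z_P)$, so this score is 0.

It follows that $z_K<z_P$, and (H2) excludes any change of sign. The blocks other than $U$ thus form a positive chain and a negative chain, either of which may be empty. To an outcome whose smallest block is $K$, assign $\langle1,z_K\rangle$ if $K$ is positive, $\langle z_K,1\rangle$ if $K$ is negative, and $\langle1,1\rangle$ if $K=U$.

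Let $K_1\supsetneq\dots\supsetneq K_r$ be the positive chain, and put $K_0=U$ and $z_i=z_{K_i}$. Define

$$\varphi(\langle1,b\rangle)=W(G_{K_i}(b))\ \text{ for }z_i\le b\le z_{i-1},\qquad\varphi(\langle1,b\rangle)=W(K_r)\ \text{ for }b\le z_r.$$

Proceed symmetrically on the negative side. By the claim, the pieces agree at their endpoints. Hence $\varphi$ is continuous and nondecreasing.

If no child of $U$ contains the core of $L$, then $L\sim U$ and $PU(L)=\langle1,1\rangle$, as required. By symmetry, it remains to treat a lottery whose core lies in $K_1$. Write $PU(L)=\langle1,b\rangle$, and let $L$ stop at $K_t$. Outside $K_t$ we have $L(u)\le z_t$.

If $t=r$, then $b=z_r$ and $L\sim K_r$. If $t<r$, let $e=e_{K_{t+1}}(L)>z_{t+1}$. Each $u\notin K_{t+1}$ contributes $\min(L(u),z_t)$ to $b$, and the other outcomes contribute at most $z_{t+1}$. So $b=\min(e,z_t)$, and the claim gives $L\sim G_{K_{t+1}}(e)\sim G_{K_{t+1}}(b)$. In both cases $W(L)=\varphi(PU(L))$. ∎

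### Proof of Proposition 4

Fix a refined pessimistic criterion $\succeq$. For a lottery $L$, let $i$ be the largest index such that $L$ reaches $T_i$. Let $\theta=N_L(T_{i+1})$, with $\theta=0$ if $i=n$. The choice of the sets $Z_i$ gives

$$N_L(T_i)\ge u_i,\qquad\text{and}\qquad\theta\le u_{i+1}\ \text{ if }i<n.\tag{7}$$

Hence $U_{pes}(L)=\max(u_i,\theta)$. By (7), this is nondecreasing in $(i,\theta)$ for the lexicographic order. If $L'$ has a lexicographically larger pair $(i',\theta')$, then $T_{i+1}$ is a witness for $L'\succ L$. Therefore

$$L\succeq L'\ \Rightarrow\ (i,\theta)\ge_{lex}(i',\theta'),\tag{8}$$

and $\succeq$ refines $U_{pes}$.

Conversely, let $H$ be the hierarchy of a weakly monotonic refinement of $U_{pes}$. A set strictly containing $T_i$ has a smaller pessimistic utility, so $T_i$ is a block. Also, $T_{i+1}$ is its positive child. A block with least element $u_i$, $i<n$, either contains $T_{i+1}$ or is disjoint from it. The only other possible blocks are thus the singletons $\{u_i\}$, which are negative by (H1).

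Let $i>1$. If $v>1-u_i$, then $U_{pes}(G_{T_i}(v))<u_i$, so $v\notin Z_{T_i}$. If $v<1-u_i$, the lottery $L=T_{i+1}\vee(v\wedge U)$ has pessimistic utility $\min(u_{i+1},1-v)>u_i$, so $L\succ_HT_i$. Since $T_i$ has the maximal score at every larger block, $L$ must reach $T_i$. This gives $v\in Z_{T_i}$.

So $Z_{T_i}$ is one of the permitted sets $Z_i$. If $\{u_i\}$ is a negative block, then $Z_{\{u_i\}}\supseteq Z_i$, by (H2) for $i>1$ and trivially for $i=1$.

Consider the refined pessimistic criterion with these sets $Z_i$. The same lotteries reach each $T_i$ in both hierarchies. For a block $K$ of $H$ of index $i$, the inequality $f_K(v)>f_K(w)$ implies $v<w$ and $w\notin Z_i$, and hence $f_i(v)>f_i(w)$. Every witness in $H$ thus remains a witness, which proves the second assertion.

On the grid $U=V=\{0,1/k,\dots,1\}$, the count (6) is largest for the half-open choices. The blocks $\{u_1\}$ and $T_n$ then contribute $k$ each. For $2\le i\le k$, the two blocks of index $i$ contribute $i$ each. The total is $1+2k+2\sum_{i=2}^ki=k^2+3k-1$. ∎

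### Proof of Proposition 5

If $L\Pi$ strictly prefers $L$ to $L'$, the event $u'\ge u$ has possibility less than 1. Every outcome in the core of $L$ is then better than every outcome in the core of $L'$. So comparing the worst outcomes of the cores refines $L\Pi$. This is the criterion of the hierarchy with positive blocks $T_2,\dots,T_n$ in which every degree below 1 is negligible.

For $LN$, take outcomes $a<b<c$ and a degree $0<\mu<1$. Write $[p,q]=\langle p/a,1/b,q/c\rangle$. The rule $LN$ ranks $[p,q]$ strictly above $b$ when $p<q$, and strictly below $b$ when $p>q$. Now

$$[\mu,\mu]=b\vee(\mu\wedge[\mu,1])=b\vee(\mu\wedge[1,\mu]).$$

A weakly monotonic refinement would therefore have $[\mu,\mu]\sim b$. By substitution,

$$[\mu,0]=[\mu,0]\vee b\sim[\mu,0]\vee[\mu,\mu]=[\mu,\mu]\sim b.$$

This contradicts $b\succ[\mu,0]$. ∎

### Proof of Proposition 6

Put $h=1/k$. For a weakly monotonic criterion, the loss equals

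$$\sup\{Ch_N(L')-Ch_N(L):L\succeq L'\}.$$

Indeed, dynamic programming returns a strategy that is optimal for $\succeq$, and any two lotteries can be offered at a single decision node.

*Lower bound.* Take the hierarchy of the criterion, and consider the blocks other than $U$ that contain the outcome 1. Suppose first that the degree $0.5$ is negligible for all of them. Then $\langle0.5/0,1/1\rangle$ and $\langle1/1\rangle$ both stop with score 0 at the smallest block containing 1. They are indifferent, and the loss is at least $1/2$.

Otherwise let $K$ be the largest of these blocks with $0.5\notin Z_K$. All the lotteries $L_{x,y}=\langle1/x,0.5/y\rangle$ with $x\in K$ and $y\notin K$ stop at $K^\uparrow$ with the same score. They are therefore indifferent.

- If $0\in K$, take any $y\notin K$. Then $Ch_N(L_{0,y})=0$ and $Ch_N(L_{1,y})\ge1/2$.
- If $0\notin K$, let $x=\min K$. Then $Ch_N(L_{x,0})=x/2$ and $Ch_N(L_{1,x-h})=(1+x-h)/2$.

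In every case the loss is at least $(1-h)/2=\frac{k-1}{2k}$.

*Upper bound.* Let $L\succeq L'$ for a refined pessimistic criterion. Use the pairs $(i,\theta)$ and $(i',\theta')$ of (8), and put $x=u_i$. Since $N_L(T_j)$ is nonincreasing in $j$, (7) gives

$$x\max(x,\theta)+h\theta\ \le\ Ch_N(L)\ \le\ x+(1-x)\theta,$$

and similarly for $L'$. Put $D=Ch_N(L')-Ch_N(L)$ and $q(y)=(1-y)(2y-h)$. By (8), there are three cases.

If $i'=i=n$, then $D=0$.

If $i'<i$, then $u_{i'}\le x-h$ and $\theta'\le x$. So

$$D\le x-h+(1-x+h)x-x^2=q(x).$$

If $i'=i<n$, then $\theta'\le\theta\le x+h$. So

$$D\le x+(1-x-h)\theta-x\max(x,\theta).$$

As a function of $\theta$, the right side is nondecreasing on $[0,x]$ and affine on $[x,x+h]$. Its values at $x$ and $x+h$ are $q(1-x)$ and $q(x+h)$.

It remains to bound $q$ on $U$. Two integers with sum $2k-1$ have product at most $k(k-1)$. Therefore

$$q(j/k)=\frac{(2k-2j)(2j-1)}{2k^2}\le\frac{k-1}{2k}.\qquad∎$$
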